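# Residual bounds without condition numbers for linear systems with tensor product structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear systems whose matrix is a Kronecker sum of $d\ge2$ matrices and whose right-hand side has rank one, we determine how small the relative residual can be made on a tensor product of $k$-dimensional subspaces when the condition number is unrestricted. For Hermitian positive definite coefficients, the worst case is found exactly for all $k$ and $d$. It lies between $\sqrt{1/(k+1)}$ and $\sqrt{2/(k+2)}$. Rational Krylov subspaces with shifts adapted to the data achieve this value, whereas Galerkin projection on rational Krylov subspaces can stagnate for every choice of shifts. For non-Hermitian coefficients with positive definite Hermitian part, a damped Galerkin projection achieves the optimal value $1/\sqrt{k+1}$ when $d=2$, and the bound $9\sqrt{(\log k)/k}$ for all $d$ and $k\ge2$.

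**Key words.** Kronecker sum, Sylvester equation, rational Krylov subspaces, Galerkin projection, low-rank approximation, semidefinite complementarity.

**AMS subject classifications.** 15A24, 15A69, 65F10.

## 1 Introduction

The Sylvester equation $A_1X+XA_2^T=c_1c_2^T$ is the case $d=2$ of the linear system

$$\mathcal Ax=c,\qquad \mathcal A=\sum_{\mu=1}^d I\otimes\cdots\otimes I\otimes A_\mu\otimes I\otimes\cdots\otimes I,\qquad c=c_d\otimes\cdots\otimes c_1, \tag{1}$$

with $A_\mu\in\mathbb C^{n_\mu\times n_\mu}$ and $c_\mu\in\mathbb C^{n_\mu}$. Projection methods for (1) seek an approximation $\widetilde x=\mathcal Vy$, where $\mathcal V=V_d\otimes\cdots\otimes V_1$ and each $V_\mu$ has a small number $k$ of orthonormal columns. The Galerkin method determines $y$ by requiring that the residual $r=c-\mathcal A\widetilde x$ satisfy $\mathcal V^*r=0$.

Beckermann, Kressner and Tobler [2] analysed this method on rational Krylov subspaces. For Hermitian positive definite $A_\mu$ and shifts closed under conjugation, they obtained

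$$\|r\|_2\le 2\|c\|_2\sqrt{\frac{\lambda_{\max}(\mathcal A)}{\lambda_{\min}(\mathcal A)}}\sqrt{\sum_{\mu=1}^d\gamma_\mu^2}, \tag{2}$$

where $\gamma_\mu$ depends on the shifts and the spectral intervals. Suppose that all these intervals equal $[\alpha,\beta]$, and let $\kappa=\beta/\alpha\to\infty$ with $k,d$ fixed. Then $\gamma_\mu\to1$ whatever the shifts, and (2) gives no information.

The same limit defeats the bounds based on exponential sums [11, 13] and on Zolotarev numbers [3, 18], which require a rank growing with $\log\kappa$. The recent energy norm estimate of Shi [17] has no condition number as a prefactor, but still contains the Zolotarev numbers of the spectral intervals. For elliptic operators, the estimates of [7] at full Sobolev order rely on excess regularity of the data. In the non-Hermitian case, the bounds of [2] also deteriorate as the fields of values approach the imaginary axis. On the other hand, the experiments in [2] show that convergence depends strongly on the right-hand side, and shifts are often adapted to it in practice [14].

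This suggests the following question. *If the subspaces may depend on $c$, can $k$ basis vectors per mode guarantee a residual reduction that depends on $k$ alone?*

In this paper, we show that they can. For Hermitian positive definite $A_\mu$, the best possible guarantee is

$$\|r\|_2^2\le\eta_k(d)\,\|c\|_2^2,\qquad \eta_0=1,\qquad \eta_k=1-\Big(1+\frac{\eta_{k-1}}{d-1}\Big)^{-(d-1)}. \tag{3}$$

Here $\eta_k(2)=1/(k+1)$, and $\eta_k(d)\le2/(k+2)$ for all $d$. The guarantee is achieved by a sum of $k$ Kronecker products built from $k$ real shifts, and no choice of subspaces improves it. The Galerkin residual behaves differently: there are systems on which it stays above $0.7\|c\|_2$ for every choice of $k$ shifts.

If we only assume that each $A_\mu+A_\mu^*$ is positive definite, a damped Galerkin projection achieves

$$\|r\|_2^2\le\min\Big\{\frac d{k+1},\ \frac{81\log k}{k}\Big\}\|c\|_2^2\qquad(k\ge2),$$

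and it achieves the optimal constant $1/(k+1)$ when $d=2$. We are not aware of an earlier residual bound that tends to zero uniformly over all spectra, even for symmetric Lyapunov equations. For fixed $\kappa$ and large $k$, the exponential bounds above are much smaller than ours. The new bounds describe the initial phase of convergence, which can last arbitrarily long.

Section 2 introduces the constants (3) and proves a lower bound for arbitrary subspaces. Section 3 gives the matching upper bound in the Hermitian case and compares it with Galerkin projection. The damped projection is constructed in Section 4, and its dependence on $d$ is removed in Section 5.

## 2 Residuals on arbitrary tensor product subspaces

Throughout, $d\ge2$ and $\|c_\mu\|_2=1$. We call $A$ *accretive* if $A+A^*$ is positive definite, and we write $\preceq$ for the semidefinite order. A matrix with index $\mu$, when applied to a tensor, acts on mode $\mu$. With this convention, $\mathcal Ax=\sum_\mu A_\mu x$.

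We say that $\widetilde x$ has *multilinear rank at most $k$* if it belongs to a tensor product of subspaces of dimension at most $k$, and we set

$$\rho_k(\mathcal A,c):=\inf\{\|c-\mathcal A\widetilde x\|_2:\ \widetilde x\text{ has multilinear rank at most }k\}.$$

Given shifts $z_1,\dots,z_k\in\mathbb C\cup\{\infty\}$ that are not eigenvalues of $A$, the rational Krylov subspace of $A$ and a vector $v$ is

$$\{p(A)Q(A)^{-1}v:\ \deg p\le k-1\},\qquad Q(z)=\prod_{z_j\ne\infty}(z-z_j).$$

Adding a shift can only enlarge it. In particular, the convention $z_1=\infty$ of [2] can be met at the cost of one more dimension. We call $\widetilde x$ a *Krylov approximation with $k$ shifts* if it belongs to a tensor product of such subspaces, generated by $A_\mu$ and $c_\mu$.

We will use a standard fact. Suppose that

$$AZ-ZB=vw^*, \tag{4}$$

where $B$ is $m\times m$ and shares no eigenvalue with $A$. Then the columns of $Z$ belong to the rational Krylov subspace whose shifts are the eigenvalues of $B$. Indeed, $A^jZ-ZB^j=\sum_{i<j}A^ivw^*B^{j-1-i}$. For the characteristic polynomial $Q$ of $B$, the columns of $Q(A)Z$ therefore lie in $\operatorname{span}\{v,\dots,A^{m-1}v\}$.

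The constants (3) solve an extremal problem for Riemann sums, which will appear in both the lower and the upper bound.

**Proposition 2.1.** *The numbers $\eta_k=\eta_k(d)$ have the following properties.*

*(a) We have*

$$1-\eta_k=\max\Big\{d\sum_{j=1}^k\ell_j^{d-1}(\ell_{j-1}-\ell_j):\ 1=\ell_0\ge\ell_1\ge\dots\ge\ell_k\ge0\Big\}. \tag{5}$$

*The maximum is attained by the positive, strictly decreasing sequence*

$$\ell_j=\frac{d-1}{d-1+\eta_{k-j}}\,\ell_{j-1}. \tag{6}$$

*(b) We have $\frac1{k+1}=\eta_k(2)\le\eta_k(d)\le\frac2{k+2}$, and $k\eta_k(d)\to2(d-1)/d$ as $k\to\infty$.*

*Proof.* *(a)* We use induction on $k$, the case $k=0$ being trivial. For fixed $\ell_1=\ell$, homogeneity shows that the maximum over the other variables is

$$d\ell^{d-1}(1-\ell)+\ell^d(1-\eta_{k-1}).$$

This expression is largest at $\ell=(d-1)/(d-1+\eta_{k-1})$, where it equals $\ell^{d-1}=1-\eta_k$.

*(b)* For $0<t\le1$,

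$$1+t\le\Big(1+\frac t{d-1}\Big)^{d-1}\le e^t\le\frac{2+t}{2-t},$$

with equality on the left if $d=2$. Hence $\frac12\le\eta_k^{-1}-\eta_{k-1}^{-1}\le1$, with equality on the right if $d=2$. A Taylor expansion of (3) shows that this difference tends to $d/(2(d-1))$. □

Our lower bounds use the data

$$A_\mu=D:=\operatorname{diag}(q,q^2,\dots,q^n),\qquad c_\mu=n^{-1/2}(1,\dots,1)^T,\qquad\mu=1,\dots,d. \tag{7}$$

As $q\to\infty$, the terms $A_\mu\widetilde x$ become triangular, and a triangular array of low rank is supported on a staircase with few steps. The latter observation is a finite form of the structure theorem for finite rank operators in nest algebras [9].

**Proposition 2.2.** *For the data (7) and fixed $n,k,d$,*

$$\liminf_{q\to\infty}\rho_k(\mathcal A,c)^2\ge1-(1+1/n)^d(1-\eta_k).$$

*Proof.* Choose a sequence $q\to\infty$ and approximations $\widetilde x$ of multilinear rank at most $k$ whose squared residual norms tend to the left-hand side. Since $\rho_k\le1$, the vectors $\mathcal A\widetilde x$ are bounded. For a multi-index $i\in\{1,\dots,n\}^d$,

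$$(A_\mu\widetilde x)_i=\frac{q^{i_\mu}}{q^{i_1}+\dots+q^{i_d}}\,(\mathcal A\widetilde x)_i.$$

After passing to a subsequence, each $A_\mu\widetilde x$ therefore converges to a tensor $t^{(\mu)}$, and

$$t^{(\mu)}_i\ne0\quad\Longrightarrow\quad i_\nu\le i_\mu\ \text{ for all }\nu. \tag{8}$$

Fix $\mu$. By lower semicontinuity of the matrix rank, the mode-$\mu$ fibres of $t^{(\mu)}$ span a space of dimension at most $k$. Vectors whose first nonzero entries are in different positions are linearly independent. Thus the first nonzero entries of the fibres occur in at most $k$ positions $m_1>m_2>\cdots$. Set $m_0=n+1$.

Suppose that $t^{(\mu)}_i\ne0$, and let $m$ be the first nonzero position in the fibre through $i$. Then $m\le i_\mu$. Applying (8) at that position gives $i_\nu\le m$ for $\nu\ne\mu$. If $m_j$ is the largest of the listed positions not exceeding $i_\mu$, we obtain

$$m_j\le i_\mu<m_{j-1},\qquad i_\nu\le m_j\quad(\nu\ne\mu).$$

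The number of nonzero entries of $t^{(\mu)}$ is consequently at most

$$\sum_jm_j^{d-1}(m_{j-1}-m_j)\le(n+1)^d(1-\eta_k)/d.$$

Here we used (5) with $\ell_j=m_j/(n+1)$, padded by zeros if necessary.

It follows that $\lim\mathcal A\widetilde x=\sum_\mu t^{(\mu)}$ has at most $(n+1)^d(1-\eta_k)$ nonzero entries. Each remaining entry contributes $n^{-d}$ to the squared residual norm. □

## 3 Hermitian positive definite matrices

To match Proposition 2.2, we approximate $x=\int_0^\infty e^{-t\mathcal A}c\,dt$ by taking $k$ implicit Euler steps separately in each mode. Time stepping is a familiar source of low-rank approximations [4, 11]. The essential point here is the choice of the step sizes.

For $h_1,\dots,h_k>0$, define

$$u_\mu^{(0)}=c_\mu,\qquad u_\mu^{(j)}=(I+h_jA_\mu)^{-1}u_\mu^{(j-1)},\qquad\widetilde x=\sum_{j=1}^kh_j\,u_d^{(j)}\otimes\cdots\otimes u_1^{(j)}. \tag{9}$$

This is a Krylov approximation with the shifts $-1/h_1,\dots,-1/h_k$. If the $A_\mu$ are Hermitian positive definite, then $a_{\mu,j}:=c_\mu^*u_\mu^{(j)}$ decreases continuously and strictly from $a_{\mu,j-1}$ to $0$ as $h_j$ runs from $0$ to $\infty$. We may therefore determine $h_1,\dots,h_k$ successively from the scalar equations

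$$\prod_{\mu=1}^da_{\mu,j}=\ell_j^d,\qquad j=1,\dots,k, \tag{10}$$

with $\ell_j$ given by (6).

**Theorem 3.1.** *Let $A_1,\dots,A_d$ be Hermitian positive definite. Then the approximation (9)–(10) satisfies*

$$\|c-\mathcal A\widetilde x\|_2^2\le\eta_k(d).$$

*Moreover,*

$$\sup\rho_k(\mathcal A,c)^2=\eta_k(d),$$

*where the supremum is taken over Hermitian positive definite $A_\mu$ of all sizes and over all unit vectors $c_\mu$.*

*Proof.* Let $G_0=I$ and

$$G_j=\bigotimes_\mu\prod_{i\le j}(I+h_iA_\mu)^{-1}.$$

The residual is $Fc$, where $F=I-\sum_jh_j\mathcal AG_j$. All these matrices commute, and $\bigotimes_\mu(I+h_jA_\mu)\succeq I+h_j\mathcal A$. Hence

$$0\preceq h_j\mathcal AG_j\preceq G_{j-1}-G_j.$$

Summing over $j$ gives $0\preceq G_k\preceq F\preceq I$, and thus $\|Fc\|_2^2\le c^*Fc$.

We now use $h_jA_\mu u_\mu^{(j)}=u_\mu^{(j-1)}-u_\mu^{(j)}$, the equations (10), and the inequality of arithmetic and geometric means:

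$$h_j\,c^*\mathcal AG_jc=\ell_j^d\sum_{\mu=1}^d\Big(\frac{a_{\mu,j-1}}{a_{\mu,j}}-1\Big)\ge d\,\ell_j^d\Big(\frac{\ell_{j-1}}{\ell_j}-1\Big).$$

By Proposition 2.1 (a), the right-hand sides add up to $1-\eta_k$. Therefore $c^*Fc\le\eta_k$. The statement on the supremum follows by letting $n\to\infty$ in Proposition 2.2. □

In the worst case, arbitrary subspaces with a full core tensor are thus no better than the $k$ Kronecker products in (9), which use the same shifts in every mode.

**Remark 3.2.** The proof of the upper bound uses only the spectral theorem, so it applies to unbounded positive definite self-adjoint operators. For example, let $f=f_d\otimes\cdots\otimes f_1$ with $f_\mu\in L^2(0,1)$. There is a sum $u_k$ of $k$ separable functions in the domain of the Dirichlet Laplacian on $(0,1)^d$ such that

$$\|f+\Delta u_k\|_{L^2}\le\sqrt{2/(k+2)}\,\|f\|_{L^2}.$$

In contrast to [7], no additional regularity of the $f_\mu$ is needed.

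The minimal residual method [15] on the subspaces of Theorem 3.1 inherits its bound. We next show that the Galerkin method does not, even if its shifts are chosen afresh.

**Proposition 3.3.** *Consider (7) with $d=2$, $q>25$ and $n>k$. For any two rational Krylov subspaces with $k$ shifts each, the Galerkin residual satisfies*

$$\|r\|_2\ge\frac1{\sqrt2}\Big(1-\frac kn\Big)\Big(1-\frac4{\sqrt q-1}\Big).$$

*Proof.* In matrix form, the residual is $R=c_1c_2^T-D\widetilde X-\widetilde XD$, with $\operatorname{rank}\widetilde X\le k$. Let $\Pi_\mu=V_\mu V_\mu^*$. Adjoining $c_\mu$ and the columns of $DV_\mu$ to a rational Krylov subspace raises its dimension by at most one. Hence $(I-\Pi_1)R$ and $R(I-\Pi_2^T)$ have rank at most one. Since $\Pi_1R\Pi_2^T=0$, it follows that $\operatorname{rank}R\le2$. The nuclear norm therefore satisfies $\|R\|_*\le\sqrt2\,\|R\|_F$.

Consider the matrix with entries $K_{ij}=2q^{(i+j)/2}/(q^i+q^j)$. It has unit diagonal and $K_{ij}\le2q^{-|i-j|/2}$, so Gershgorin's theorem gives

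$$\lambda_{\min}(K)\ge1-\frac4{\sqrt q-1}>0.$$

For the entrywise product, we have

$$K\circ(uv^*)=(\operatorname{diag}(u)K^{1/2})(\operatorname{diag}(v)K^{1/2})^*,$$

and this matrix has nuclear norm at most $\|u\|_2\|v\|_2$. The singular value decomposition of $R$ then yields

$$\|R\|_*\ge\|K\circ R\|_*=\big\|K/n-2D^{1/2}\widetilde XD^{1/2}\big\|_*\ge\frac{n-k}n\,\lambda_{\min}(K).$$

The last step is Mirsky's bound for approximation by matrices of rank at most $k$. □

For fixed large $q$, we have $n=1+\log\kappa/\log q$. On these systems, the Galerkin method needs a number of shifts proportional to $\log\kappa$ merely to halve the residual, while (9) needs three. The example carries over to $d>2$: take $1\times1$ matrices $A_3=\dots=A_d=1/d$ and replace $A_1$ by $D-\frac{d-2}dI$.

**Remark 3.4.** Theorem 3.1 has no analogue for the relative Euclidean error. The equation $DX+XD=vv^T$ with $v_i=\sqrt{2q^i}$ has the solution $K$, which tends to the identity as $q\to\infty$ and has no accurate approximation of rank $k\ll n$.

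## 4 Damped Galerkin projection

We now allow arbitrary accretive $A_\mu$. The approximation will be $\widetilde x=\mathcal Vy$, where

$$\Big(\mathcal V^*\mathcal A\mathcal V+\delta I+\sum_{\mu=1}^d\Gamma_\mu\Big)y=\mathcal V^*c, \tag{11}$$

with $\delta\ge0$ and positive semidefinite matrices $\Gamma_\mu$. The matrix in (11) is an accretive Kronecker sum, so the system is uniquely solvable and has the same structure as the Galerkin system. Lund and Palitta [16] modify the projected matrix by low-rank terms in order to imitate the minimal residual method. Our correction is in general of full rank, and it is constructed together with the subspace.

The construction uses a semidefinite complementarity problem for the Lyapunov operator, whose solvability was established by Gowda and Song [10]. We include a short existence proof. The iteration in it resembles the soft thresholding method of [1], and the rank estimate is a matrix analogue of the $L^1$ estimates in [5].

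**Proposition 4.1.** *Let $A$ be accretive, $\|v\|_2=1$ and $0<\tau<1$. There is a matrix $X\succeq0$ such that $R:=vv^*-AX-XA^*$ satisfies*

$$R\preceq\tau I,\qquad RX=\tau X. \tag{12}$$

*Write $X=VYV^*$, where $V$ has $m$ orthonormal columns and $Y$ is positive definite. Set*

$$\widetilde A=V^*AV,\qquad\widetilde v=V^*v,\qquad g=v-V\widetilde v,\qquad\Gamma=\tau Y^{-1},\qquad b=Y^{-1}\widetilde v.$$

*Then the following statements hold.*

*(a) $R=\tau VV^*+gg^*$, $\ \|g\|_2^2\le\tau$, and $1\le m<1/\tau$.*

*(b) $(I-VV^*)AV=gb^*$ and $\Gamma\widetilde A+\widetilde A^*\Gamma+\Gamma^2=\tau bb^*$.*

*(c) The columns of $V$ span a rational Krylov subspace of $A$ and $v$, with $m$ shifts in the open left half-plane.*

*Proof.* For Hermitian $X$, let $L(X)=AX+XA^*$ and $S(X)=L(X)+\tau I-vv^*$. Since

$$\operatorname{tr}(XL(X))\ge\lambda_{\min}(A+A^*)\|X\|_F^2,$$

the map $X\mapsto X-\omega S(X)$ is a strict contraction in the Frobenius norm for small $\omega>0$. Taking the positive part of a Hermitian matrix is nonexpansive. Hence there is a fixed point $X=(X-\omega S(X))_+$.

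The negative part of $X-\omega S(X)$ then equals $\omega S(X)$. Thus $S(X)\succeq0$ and $S(X)X=0$, which is (12). We have $X\ne0$ because $\tau<1$.

*(a)* By (12), $RV=\tau V$. The compression of $R$ to the orthogonal complement of the range of $V$ is $gg^*$. This proves the formula for $R$, and $R\preceq\tau I$ gives $\|g\|_2^2\le\tau$. Finally,

$$m\tau\le\operatorname{tr}R=1-\operatorname{tr}\big((A+A^*)X\big)<1.$$

*(b)* The relation $RV=\tau V$ reads

$$AVY+VY\widetilde A^*+\tau V=v\widetilde v^*. \tag{13}$$

Multiplying by $I-VV^*$ on the left and by $Y^{-1}$ on the right gives the first identity. Multiplying by $\tau Y^{-1}V^*$ on the left and by $Y^{-1}$ on the right gives the second.

*(c)* Equation (13) has the form (4), with $Z=VY$ and $B=-(\widetilde A+\Gamma)^*$. The inclusion provided by (4) is an equality, because $Z$ has rank $m$. □

For each $\mu$, we apply Proposition 4.1 to $A_\mu+\delta I$, $c_\mu$ and a parameter $0<\tau_\mu<1$, and mark the resulting quantities by the index $\mu$. The range of $V_\mu$ is then also a rational Krylov subspace of $A_\mu$, with the shifts translated by $-\delta$. We allow $\tau_\mu=0$ as well. In that case mode $\mu$ is not projected, and we set $V_\mu=I$, $\Gamma_\mu=0$ and $g_\mu=b_\mu=0$.

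The next proof starts from the orthogonal decomposition of [2, Proposition 2.2]. Because of the damping, the residual has an additional component in the range of $\mathcal V$.

**Proposition 4.2.** *With the choices above, the solution of (11) satisfies*

$$\|c-(\mathcal A+\delta I)\mathcal Vy\|_2^2\le\sum_{\mu=1}^d\tau_\mu.$$

*Proof.* Let $r'=c-(\mathcal A+\delta I)\mathcal Vy$ and $\overline c_\mu=\bigotimes_{\nu\ne\mu}V_\nu^*c_\nu$. Let $w_\mu$ be the tensor obtained by applying $b_\mu^*$ to mode $\mu$ of $y$. In each mode, we split the identity into $V_\mu V_\mu^*$ and the complementary projector. This decomposes $r'$ into $2^d$ orthogonal components.

By (11), the component with no complementary projector has norm $\|\sum_\mu\Gamma_\mu y\|_2$. By Proposition 4.1 (b), the component with a complementary projector only in mode $\mu$ has norm $\|g_\mu\|_2\|\overline c_\mu-w_\mu\|_2$.

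The remaining components coincide with those of $c$. Among them, those with a complementary projector in mode $\mu$ have total squared norm $\|g_\mu\|_2^2(1-\|\overline c_\mu\|_2^2)$. Using $\|g_\mu\|_2^2\le\tau_\mu$, we arrive at

$$\|r'\|_2^2\le\Big\|\sum_\mu\Gamma_\mu y\Big\|_2^2+\sum_\mu\tau_\mu\Big(\|\overline c_\mu-w_\mu\|_2^2+1-\|\overline c_\mu\|_2^2\Big). \tag{14}$$

We now take the inner product of (11) with $\Gamma_\mu y$. Write $M_\nu=V_\nu^*A_\nu V_\nu+\Gamma_\nu$. Proposition 4.1 (b), applied to $A_\mu+\delta I$, gives

$$2\operatorname{Re}\langle\Gamma_\mu y,(M_\mu+\delta I)y\rangle=\tau_\mu\|w_\mu\|_2^2+\|\Gamma_\mu y\|_2^2.$$

For $\nu\ne\mu$, the matrix $\Gamma_\mu^{1/2}$ commutes with every matrix acting on mode $\nu$. Accretivity therefore implies

$$\operatorname{Re}\langle\Gamma_\mu y,M_\nu y\rangle\ge\langle\Gamma_\mu y,\Gamma_\nu y\rangle\ge0.$$

Since $\Gamma_\mu V_\mu^*c_\mu=\tau_\mu b_\mu$, the right-hand side of (11) contributes $\langle\Gamma_\mu y,\mathcal V^*c\rangle=\tau_\mu\langle w_\mu,\overline c_\mu\rangle$. Combining these three relations and completing the square, we obtain

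$$\sum_{\nu=1}^d\langle\Gamma_\mu y,\Gamma_\nu y\rangle+\tau_\mu\|\overline c_\mu-w_\mu\|_2^2\le\tau_\mu\|\overline c_\mu\|_2^2.$$

It remains to sum over $\mu$ and insert the result into (14). □

**Theorem 4.3.** *Let $A_1,\dots,A_d$ be accretive and $k\ge1$. There is a Krylov approximation with $k$ shifts such that*

$$\|c-\mathcal A\widetilde x\|_2^2\le\frac d{k+1}.$$

*For $d=2$, the right-hand side can be replaced by $1/(k+1)$. This constant is optimal, even among all approximations of rank at most $k$.*

*Proof.* Take $\delta=0$ and $\tau_\mu=1/(k+1)$ in Proposition 4.2. By Proposition 4.1, every $V_\mu$ spans a rational Krylov subspace with at most $k$ shifts.

For $d=2$, take $\tau_1=1/(k+1)$ and $\tau_2=0$ instead. The approximation is $V_1W$, where

$$M_1W+WA_2^T=(V_1^*c_1)c_2^T.$$

The transposed equation has the form (4). Hence the columns of $W^T$ lie in a rational Krylov subspace of $A_2$ and $c_2$ with at most $k$ shifts. Optimality follows from Theorem 3.1. □

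For Sylvester equations, nonnormality therefore does not change the worst case. Moreover, the subspace $\operatorname{span}(V_1)$ and all the shifts are determined by $A_1$ and $c_1$ alone.

## 5 A bound independent of the dimension

To remove the factor $d$ from Theorem 4.3, we choose $\delta>0$ and let $\tau_\mu$ vary with $\mu$. This requires a finer rank estimate than $m<1/\tau$. By scaling the $A_\mu$, it suffices to treat $\delta=1$.

For an accretive $n\times n$ matrix $A$ and a unit vector $v$, set

$$\varphi(t)=v^*e^{-tA}v,\qquad\varphi(-t)=\overline{\varphi(t)},\qquad t\ge0.$$

We use the standard isometric dilation of $e^{-tA}$ [19]; see [6] for another application of dilations to Sylvester equations. On $H=\mathbb C^n\oplus L^2(0,\infty;\mathbb C^n)$, define $T(t)(u,f)=(e^{-tA}u,f_t)$, where

$$f_t(s)=\begin{cases}(A+A^*)^{1/2}e^{-(t-s)A}u,&s<t,\\ f(s-t),&s>t.\end{cases}$$

This is a strongly continuous semigroup of isometries. If $P$ denotes the map $(u,f)\mapsto u$, then $PT(t)=e^{-tA}P$. Identifying $v$ with $(v,0)$, we also have

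$$|\langle T(s)v,T(t)v\rangle|=|\varphi(t-s)|,\qquad s,t\ge0. \tag{15}$$

**Proposition 5.1.** *Let $m$ be the rank obtained by applying Proposition 4.1 to $A+I$, $v$ and $\tau$. For any $t_1,\dots,t_N\ge0$,*

$$m\le N+\frac p\tau,\qquad p:=2\int_0^\infty e^{-2t}\min_i\big(1-|\varphi(t-t_i)|^2\big)\,dt. \tag{16}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{T(t_1)v,\dots,T(t_N)v\}$, and put

$$W=2\int_0^\infty e^{-2t}\,T(t)^*\Pi T(t)\,dt.$$

Then $0\preceq W\preceq I$ and $\operatorname{tr}W\le N$. The quadratic form

$$\beta(\xi):=\langle\xi,(I-W)\xi\rangle=2\int_0^\infty e^{-2t}\|(I-\Pi)T(t)\xi\|^2\,dt$$

satisfies $e^{-2s}\beta(T(s)\xi)\le\beta(\xi)$ for $s\ge0$. By (15), $\beta(v)\le p$.

Passing to the quotient by the kernel of $P$, we define a positive semidefinite $n\times n$ matrix $U$ by

$$u^*Uu=\inf\{\beta(\xi):P\xi=u\}.$$

It satisfies $v^*Uv\le p$ and $e^{-2s}e^{-sA^*}Ue^{-sA}\preceq U$. Differentiation at $s=0$ gives $(A+I)^*U+U(A+I)\succeq0$. For $X,R,V$ from Proposition 4.1, it follows that

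$$\tau\operatorname{tr}(V^*UV)\le\operatorname{tr}(UR)=v^*Uv-\operatorname{tr}\Big(\big[(A+I)^*U+U(A+I)\big]X\Big)\le p. \tag{17}$$

Let $\Xi:\mathbb C^m\to H$ be any linear map with $P\Xi=V$. Then $\Xi^*\Xi\succeq I$, so $\Xi\Xi^*$ dominates the rank-$m$ orthogonal projector $\Pi_\Xi$ onto its range. The columns $\xi_j$ of $\Xi$ therefore satisfy

$$\sum_{j=1}^m\beta(\xi_j)=\operatorname{tr}\big((I-W)\Xi\Xi^*\big)\ge\operatorname{tr}\big((I-W)\Pi_\Xi\big)\ge m-N.$$

Taking the infimum over each column gives $\operatorname{tr}(V^*UV)\ge m-N$. Together with (17), this proves (16). □

Let $\varphi_\mu$ and $p_\mu$ denote these quantities for $A=A_\mu$ and $v=c_\mu$. We show that a single set of points makes the sum of all $p_\mu$ small. The proof combines level sets of characteristic functions, as in Halász [12], with Ruzsa's covering argument [20, Chapter 2].

**Proposition 5.2.** *Suppose that $\|(\mathcal A+I)^{-1}c\|_2^2=\varepsilon\in(0,1)$, and let $\Lambda=\log(2/\varepsilon)$. There are points $t_1,\dots,t_N\ge0$ such that*

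$$N\le\frac{7(\Lambda+4)}\varepsilon+1,\qquad\sum_{\mu=1}^dp_\mu\le12\Lambda.$$

*Proof.* Define

$$\psi(t)=\Big(\sum_{\mu=1}^d\big(1-|\varphi_\mu(t)|^2\big)\Big)^{1/2}.$$

This function is continuous and even, and $\psi(0)=0$. Let $P_\mu(t)$ be the orthogonal projector onto the span of $T_\mu(t)c_\mu$. By (15),

$$2\psi(t-s)^2=\sum_\mu\|P_\mu(t)-P_\mu(s)\|_F^2,\qquad s,t\ge0.$$

The triangle inequality shows that $\psi$ is subadditive on $\mathbb R$.

We first find a set on which $\psi$ is small. Since $\mathcal A$ is accretive and $\prod_\mu|\varphi_\mu|\le e^{-\psi^2/2}$,

$$\varepsilon\le\operatorname{Re}c^*(\mathcal A+I)^{-1}c\le\int_0^\infty e^{-t}e^{-\psi(t)^2/2}\,dt.$$

The set $\Omega=\{t\ge0:\psi(t)^2\le2\Lambda\}$ thus satisfies $\int_\Omega e^{-t}dt\ge\varepsilon/2$. As $(1-e^{-1})/2>2/7$, its intersection with some interval $[j,j+1]$ has measure at least $2\varepsilon/7$. Translate this intersection to a set $E\subset[0,1]$. By subadditivity,

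$$\psi\le a:=2\sqrt{2\Lambda}\qquad\text{on }E-E.$$

Choose a maximal family $s_1,\dots,s_M\in[0,1]$ for which the sets $s_i+E$ are disjoint. These sets lie in $[0,2]$, so $M\le7/\varepsilon$. By maximality, each $t\in[0,1]$ belongs to some $s_i+(E-E)$, and then $\psi(t-s_i)\le a$.

In particular, $\psi([0,1])$ is covered by $M$ intervals of length $2a$. It is itself an interval containing $0$, so $\psi\le2aM$ on $[0,1]$. Subadditivity extends this to

$$\psi(s)\le2aM(s+1),\qquad s\ge0.$$

Let $J=\lceil\Lambda\rceil+3$. As the points $t_i$, take $J$ and all the numbers $s_i+j$ with integers $0\le j<J$. There are at most $MJ+1$ of them, which gives the bound on $N$. Splitting the integral at $J$, we obtain

$$\begin{aligned}\sum_\mu p_\mu&\le2\int_0^\infty e^{-2t}\min_i\psi(t-t_i)^2\,dt\\&\le a^2+4a^2M^2e^{-2J}\int_0^\infty2e^{-2s}(s+1)^2\,ds=a^2\big(1+10M^2e^{-2J}\big).\end{aligned}$$

Finally, $Me^{-J}\le\frac72e^{-3}<\frac15$ and $a^2=8\Lambda$, so the last expression is less than $12\Lambda$. □

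**Theorem 5.3.** *Let $A_1,\dots,A_d$ be accretive, with $d$ arbitrary, and let $k\ge2$. There is a Krylov approximation with $k$ shifts such that*

$$\|c-\mathcal A\widetilde x\|_2\le9\sqrt{\frac{\log k}k}.$$

*Proof.* If $k\le81\log k$, we may take $\widetilde x=0$. Otherwise $k>500$, and we set $\varepsilon=16(\log k)/k<1$.

The continuous function $\delta\mapsto\|\delta(\mathcal A+\delta I)^{-1}c\|_2^2$ tends to $0$ as $\delta\to0$ and to $1$ as $\delta\to\infty$. It therefore takes the value $\varepsilon$. After dividing all $A_\mu$ by the corresponding $\delta$, we may assume that $\delta=1$.

In Proposition 5.2, we now have $\Lambda=\log k-\log(8\log k)\le\log k-3.9$. Hence

$$N\le\frac{7k}{16}\cdot\frac{\log k+0.1}{\log k}+1\le\frac k2.$$

Choose $\tau_\mu=2p_\mu/k$. These numbers are positive, because $|\varphi_\mu(t)|<1$ for $t\ne0$. Their sum is at most $24(\log k)/k<1$. By Proposition 5.1, each $V_\mu$ has at most $N+k/2\le k$ columns.

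Let $\widetilde x=\mathcal Vy$ with $y$ from (11), and let $r'=c-(\mathcal A+I)\widetilde x$. Then

$$c-\mathcal A\widetilde x=(\mathcal A+I)^{-1}c+\mathcal A(\mathcal A+I)^{-1}r'.$$

Accretivity gives $\|\mathcal A(\mathcal A+I)^{-1}\|_2\le1$. By Proposition 4.2, we conclude that

$$\|c-\mathcal A\widetilde x\|_2\le\sqrt\varepsilon+\Big(\sum_\mu\tau_\mu\Big)^{1/2}\le(4+\sqrt{24})\sqrt{\frac{\log k}k},$$

and $4+\sqrt{24}<9$. □

By Theorem 3.1, this estimate is optimal up to a factor of order $\sqrt{\log k}$. For fixed $d$, Theorems 3.1 and 4.3 show that the exact order of the worst case is $k^{-1/2}$.

## 6 Conclusions

For Kronecker sums of accretive matrices and right-hand sides of rank one, a prescribed relative residual can be reached with a number of shifts that is independent of the matrices and of the dimension. We have determined the worst case exactly for Hermitian positive definite matrices in every dimension, and for all accretive matrices when $d=2$. The choice of the approximation within the subspaces matters: Galerkin projection on rational Krylov subspaces admits no such bound.

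Two points remain open. We do not know whether the logarithm in Theorem 5.3 can be removed. In addition, the Hermitian construction requires only shifted solves and the scalar equations (10), whereas the non-Hermitian one involves complementarity problems of size $n_\mu\times n_\mu$. An efficient method for these problems, for instance in the spirit of adaptive rational Krylov methods [8], would be needed for large $n_\mu$.
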